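\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}[1]{\mathrm{E}\left[ #1 \right]}
\renewcommand{\P}[1]{\mathrm{P}\left( #1 \right)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{abstract}
In an instrumental regression model with a binary instrument and a regressor taking $K$ values, Loh (2019) showed that a relevance condition and independence of $K$ moments of the error from the instrument leave finitely many candidates for the structural function, and in fact at most $K!$. His proof uses the Finiteness Theorem for polynomial ideals, a Vandermonde argument over the complex numbers, and B\'ezout's theorem. We give a one-page proof which uses none of these. It is an induction which pools two values of the regressor, followed by a dimension count. The argument needs only $K-1$ moments and gives the bound $(K-1)!$. A rearrangement of intervals shows that this bound is attained, even when the instrument and the error are fully independent.
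\end{abstract}

\title{An Elementary Proof of Finite Identification with an Independent, Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\tableofcontents

\section{Introduction}

This paper concerns the number of structural functions $g$ which can be consistent with the data in the model
\begin{align*}
Y = g(X) + U,
\end{align*}
where the endogenous regressor $X$ takes $K$ values and the available instrument $W$ takes two. The usual restriction $\E{U|W} = 0$ of nonparametric instrumental regression (see \cite{NP}) then amounts to two linear equations in $K$ unknowns, so for $K > 2$ it leaves a continuum of candidates, cf.\ \cite{FH}. More equations become available when $U$ is independent of $W$, an assumption studied in \cite{DFHJM}, \cite{Po} and \cite{CFF}. These equations are nonlinear, and counting them does not tell us whether their solution set is finite.

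Loh \cite{Loh} answered this question. His main identification result (Theorem 3.2 and Corollary 3.3 of \cite{Loh}) assumes that the first $K$ moments of $U$ do not depend on $W$, and that $W$ changes the probability of every nontrivial set of values of $X$. It concludes that the identified set is finite, with at most $K!$ elements. The proof checks that the top-degree parts of the moment equations have no common complex zero besides the origin, and obtains finiteness and the bound from two general theorems of algebraic geometry.

We prove the result with real linear algebra alone. The observation behind our proof is that Loh's relevance condition survives when two values of $X$ are pooled into one. There are $K-1$ values with which the last one can be pooled, and a one-line identity bounds the size of the original problem by the total size of these $K-1$ smaller problems. Finiteness and the bound $(K-1)!$ follow together by induction. Inductions of this type are known in algebraic combinatorics, notably from \cite{EHNT}.

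Section \ref{S:model} sets out the model. In Section \ref{SS:partial} we state the main result, Theorem \ref{T:main}, and deduce Loh's statements from it. Section \ref{SS:sharp} shows that the bound is best possible, with an example which also gives a short proof of Loh's theorem on the failure of point identification. Section \ref{SS:discussion} compares our argument with earlier ones and records the origin of its ingredients. The proofs are given in full in the Appendix, Section \ref{S:proofs}.

\section{Model}\label{S:model}

Let $K \ge 2$ and $[K] \equiv \{1, \ldots, K\}$. We observe $(Y,X,W)$, where
\begin{align}\label{E:model}
Y = g(X) + U, \qquad X \in [K], \qquad W \in \{0,1\},
\end{align}
and both values of $W$ have positive probability. A function $h$ on $[K]$ is identified with the vector $(h_1, \ldots, h_K) \in \R^K$. Write
\begin{align*}
p_k(\ell) \equiv \P{X = k | W = \ell}, \qquad a_k \equiv p_k(0) - p_k(1), \qquad b_k \equiv \P{X = k},
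\end{align*}
so that $\sum_k a_k = 0$ and $\sum_k b_k = 1$.

For $M \ge 1$ with $\E{|Y|^M} < \infty$, let $\cH_M$ be the set of $h \in \R^K$ which satisfy
\begin{align}
\E{Y - h(X)} &= 0, \label{E:mean}\\
\E{(Y - h(X))^m | W = 0} &= \E{(Y - h(X))^m | W = 1}, \qquad m = 1, \ldots, M. \label{E:moments}
\end{align}
The normalization \eqref{E:mean} is needed because \eqref{E:moments} is unaffected by adding a constant to $h$. These are polynomial equations in $h$, since
\begin{align*}
\E{(h(X) - Y)^m | W = \ell} = \sum_{k=1}^K p_k(\ell) h_k^m + \sum_{k=1}^K \sum_{j=1}^m \binom{m}{j} \E{(-Y)^j \one_{X = k} | W = \ell} h_k^{m-j}.
\end{align*}
In terms of the homogeneous polynomials
\begin{align}\label{E:s}
s_0(x) \equiv \sum_{k=1}^K b_k x_k, \qquad s_m(x) \equiv \sum_{k=1}^K a_k x_k^m \quad (m \ge 1),
\end{align}
the system \eqref{E:mean}--\eqref{E:moments} therefore reads
\begin{align}\label{E:lower}
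s_m(h) = \rho_m(h), \qquad m = 0, \ldots, M,
\end{align}
where $\rho_0 = \E{Y}$ is a constant and, for $m \ge 1$, $\rho_m$ is a polynomial of degree less than $m$.

\section{Identification}

\subsection{Partial Identification}\label{SS:partial}

Our first assumption is the relevance condition of \cite{Loh}. (The empty set is tacitly excluded there.)

\begin{asm}\label{A:1}
$\sum_{k \in J} a_k \neq 0$ whenever $\emptyset \neq J \subsetneq [K]$.
\end{asm}

The second is the exogeneity condition of \cite{Loh} with the $K^{\text{th}}$ moment left out.

\begin{asm}\label{A:2}
$\E{|U|^{K-1}} < \infty$, $\E{U} = 0$, and $\E{U^m | W} = \E{U^m}$ for $m = 1, \ldots, K-1$.
\end{asm}

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:1} and \ref{A:2}, the set $\cH_{K-1}$ contains $g$ and has at most $(K-1)!$ elements.
\end{theorem}

Since $\cH_K \subset \cH_{K-1}$, Loh's result follows at once.

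\begin{corollary}[Theorem 3.2 and Corollary 3.3 of \cite{Loh}]\label{C:loh}
Suppose that Assumptions \ref{A:1} and \ref{A:2} hold, and that $U^K$ is integrable with $\E{U^K | W} = \E{U^K}$. Then $\cH_K$ is finite, and $g$ is identified up to a set of at most $(K-1)! \le K!$ elements.
\end{corollary}

\noindent\textbf{Remark}: The proof of the upper bound uses only Assumption \ref{A:1} and the existence of the moments of $Y$. It thus applies equally to an empirical distribution whose frequencies satisfy Assumption \ref{A:1}. For such a sample, the polynomial system solved in the first stage of the estimator $\tilde{g}$ of \cite[\S 4]{Loh} has at most $(K-1)!$ real solutions.

\subsection{Sharpness of the Bound}\label{SS:sharp}

It is natural to hope that further moments, or full independence, would lower the bound. The next result shows that they do not.

\begin{proposition}\label{P:sharp}
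Fix a distribution of $(X,W)$ for which $r$ of the numbers $a_k$ are positive and the other $K - r$ are negative. Conditionally on $X = k$ and on $W$, let $Y$ be uniform on $[0, |a_k|]$. Then at least $r!\,(K-r)!$ vectors $h$ satisfy
\begin{align}\label{E:full}
\E{Y - h(X)} = 0 \quad \text{and} \quad Y - h(X) \indep W.
\end{align}
\end{proposition}

Any one of these vectors can serve as $g$, and all of them lie in every $\cH_M$. Now take $a_1, \ldots, a_{K-1} > 0$, so that $r = K-1$. Assumption \ref{A:1} holds, because the sums of the $a_k$ over $J$ and over its complement add to zero and one of them has only positive terms. The identified set under full independence then has exactly $(K-1)!$ elements.

Proposition \ref{P:sharp} also yields Theorem 3.4 of \cite{Loh}, which is proved there by Fourier analysis: if $K \ge 3$, then for any strictly positive probability vectors $p(0), p(1)$ there is a distribution of $Y$ for which \eqref{E:full} has more than one solution. Indeed, if no $a_k$ vanishes then $r!\,(K-r)! \ge 2$. If $a_k = 0$ for some $k$, then $\one_{X = k} \indep W$. In that case we take $Y$ centered and independent of $(X,W)$, and both $h(X) = 0$ and $h(X) = \one_{X = k} - b_k$ satisfy \eqref{E:full}.

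\subsection{Discussion, Comparison with Earlier Proofs}\label{SS:discussion}

The proof in \cite[\S 7.1]{Loh} groups the equal coordinates of a common complex zero of the top-degree forms, and uses a Vandermonde determinant to show that this zero is the origin. It then applies both directions of the Finiteness Theorem, which rests on Hilbert's Nullstellensatz, with a lemma on leading terms in a graded monomial order in between. The bound $K!$ needs a further appeal to B\'ezout's theorem. The same Vandermonde argument occurs in work on deformed power sums, see \cite[Theorem 5]{SV} and \cite[Proposition 2.6]{BCES}.

The shortest version of this route that we know says that the system has no solution at infinity, deduces finiteness from the fact that a complex projective variety of positive dimension meets every hyperplane, and then quotes B\'ezout's theorem. If one uses the relation $\sum_k a_k = 0$ in the Vandermonde step, it also gives $(K-1)!$. On this route both finiteness and the count are supplied by the quoted theorems. In our proof the identity \eqref{E:identity} takes the place of the Vandermonde argument, and the theorems of algebraic geometry are not needed at all. No complex numbers, monomial orders or determinants appear, and no outside result is quoted.

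The ingredients have precedents. The spanning set built in Lemma \ref{L:pool} consists of products of differences $x_i - x_j$. Bases of this form were constructed by Enokizono, Horiguchi, Nagaoka and Tsuchiya for the cohomology rings of flag and Hessenberg varieties. Their treatment \cite[\S 5.1]{EHNT}, which attaches weights to the defining relations and sets a difference of two variables to zero, is the closest antecedent of our lemma that we know. Induction by restriction to a hyperplane is also the method of \cite{ACKMR}. Those papers work with regular sequences and exact sequences; we need only a spanning set, and can do without both. The passage from top-degree forms to the full equations and the counting of points by interpolation are classical, see \cite[Chapter 5, \S 3 and Chapter 9, \S 3]{CLO}. Our contribution is the self-contained argument for Loh's theorem, together with the example of Proposition \ref{P:sharp}.

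All of our comparisons are with the arXiv text \cite{Loh}. Loh returned to the discrete model in \cite{Loh2}, which we have not been able to consult, and we make no claim of priority for the value $(K-1)!$ itself.

\section{Appendix: Proofs}\label{S:proofs}

\subsection{Proof of Theorem \ref{T:main}}

Let $\cP$ be the vector space of real polynomials in $x_1, \ldots, x_K$, and let
\begin{align*}
I \equiv \{ q_0 s_0 + \cdots + q_{K-1} s_{K-1} : \, q_0, \ldots, q_{K-1} \in \cP \},
\end{align*}
with $s_m$ as in \eqref{E:s}. This is a subspace of $\cP$ which is closed under multiplication by any polynomial. Spans are always taken with real coefficients.

\begin{lemma}\label{L:pool}
Let $K \ge 1$, and let $a, b \in \R^K$ satisfy $\sum_k a_k = 0$, $\sum_k b_k = 1$ and Assumption \ref{A:1}. Then there is a set $B$ of at most $(K-1)!$ homogeneous polynomials such that $\cP = \spn B + I$.
\end{lemma}

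\begin{proof}
We use induction on $K$. If $K = 1$, then $s_0 = x_1$ and we take $B = \{1\}$. Let $K \ge 2$, and put $\pi_j \equiv \prod_{i < j} (x_K - x_i)$ for $j \in [K]$, so that $\pi_1 = 1$.

Expand $f(t) \equiv \prod_{i < K} (t - x_i) = \sum_{m=0}^{K-1} c_m t^m$, where $c_m \in \cP$. Since $f(x_k) = 0$ for $k < K$ and $\sum_k a_k = 0$,
\begin{align}\label{E:identity}
a_K \pi_K = \sum_{k=1}^K a_k f(x_k) = \sum_{m=1}^{K-1} c_m s_m.
\end{align}
Assumption \ref{A:1} gives $a_K \neq 0$, so $\pi_K \in I$.

Now fix $j < K$ and substitute $x_j$ for $x_K$. This turns $s_0, \ldots, s_{K-2}$ into the polynomials \eqref{E:s} in $K-1$ variables, with the pooled weights $a_j + a_K$ and $b_j + b_K$ in place of $a_j$ and $b_j$. The pooled weights satisfy the hypotheses of the lemma: their totals are unchanged, and a sum over a nonempty proper subset of them is a sum over a nonempty proper subset of the original weights. The substitution changes any polynomial, in particular each $s_m$, by a multiple of $x_K - x_j$. Hence the induction hypothesis gives a set $B_j$ of at most $(K-2)!$ homogeneous polynomials with
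\begin{align*}
\cP = \spn B_j + I + (x_K - x_j) \cP.
\end{align*}
Multiplying by $\pi_j$, we obtain
\begin{align*}
\pi_j \cP \subset \spn (\pi_j B_j) + I + \pi_{j+1} \cP, \qquad j = 1, \ldots, K-1.
\end{align*}
Chain these inclusions, starting from $\pi_1 \cP = \cP$ and ending with $\pi_K \cP \subset I$. They show that $\cP = \spn B + I$ for $B \equiv \bigcup_{j < K} \pi_j B_j$, which consists of at most $(K-1)(K-2)!$ homogeneous polynomials.
\end{proof}

We now prove the theorem. Write $\cH \equiv \cH_{K-1}$. Assumption \ref{A:2} says that $g \in \cH$. With $B$ as in Lemma \ref{L:pool}, we claim that every polynomial agrees on $\cH$ with an element of $\spn B$.

By linearity and induction on the degree, it is enough to treat a monomial $e$ of degree $n \ge 0$, assuming the claim in all lower degrees. Write
\begin{align*}
e = v + \sum_{m=0}^{K-1} q_m s_m, \qquad v \in \spn B.
\end{align*}
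The elements of $B$ and the $s_m$ are homogeneous. Keeping only the terms of degree $n$, we may therefore assume that each $q_m$ is zero or homogeneous of degree $n - \deg s_m$. By \eqref{E:lower}, $e - v$ agrees on $\cH$ with $\sum_m q_m \rho_m$, which is zero or has degree less than $n$. The claim follows.

Thus the restrictions of polynomials to $\cH$ form a vector space of dimension at most $(K-1)!$. If $h^1, \ldots, h^N$ are distinct points of $\cH$, the $N$ polynomials $\prod_{j \neq i} \lVert x - h^j \rVert^2$, $i = 1, \ldots, N$, have linearly independent restrictions, because the $i^{\text{th}}$ is nonzero at $h^i$ and vanishes at every other $h^j$. Hence $N \le (K-1)!$. \qed

\subsection{Proof of Proposition \ref{P:sharp}}

Since $\sum_k a_k = 0$, the numbers $|a_k|$ have the same sum $A$ over $\{k : a_k > 0\}$ and over $\{k : a_k < 0\}$. Choose an ordering of each of these two sets, in one of $r!\,(K-r)!$ ways. For each set, partition $[0,A)$ into consecutive intervals $T_k = [\tau_k, \tau_k + |a_k|)$, placed in the chosen order.

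Given $W = \ell$, the variable $Y + \tau(X)$ has density $\sum_k p_k(\ell) |a_k|^{-1} \one_{T_k}$. The difference between the densities for $\ell = 0$ and $\ell = 1$ is
\begin{align*}
\sum_{k : \, a_k > 0} \one_{T_k} - \sum_{k : \, a_k < 0} \one_{T_k} = \one_{[0,A)} - \one_{[0,A)} = 0.
\end{align*}
So $Y + \tau(X) \indep W$, and the vector $h_k \equiv \E{Y + \tau(X)} - \tau_k$ satisfies \eqref{E:full}. Because $\min_k \tau_k = 0$, we have $\tau_k = \max_j h_j - h_k$. Hence $h$ determines $\tau$, and with it both orderings, so the $r!\,(K-r)!$ vectors obtained in this way are distinct. \qed

\end{document}
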